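\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\title{The State Dimension of Constant Regret:\\ Losslessness, Swap Regret and Minimal Learning Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung and Piliouras showed that continuous-time Follow-the-Regularized-Leader (FTRL) dynamics are lossless, and deduced that they have constant regret against every fixed action. With $n$ actions, these dynamics use $n-1$ state variables. We ask how many state variables are needed to keep the regret constant against stronger benchmarks. We allow every smooth state space system that is affine in the payoffs, with arbitrary auxiliary states and dissipation.

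For swap regret, among passive dynamics whose storage function has compact sublevel sets, the answer is exactly $n^2-n-1$. It is attained by the Blum--Mansour dynamic on one of its energy surfaces. With no passivity assumption, at least $(n-1)^2$ variables are still needed. For polynomial deviations of any fixed degree $k$, the answer is $(1+o(1))\,n^{k+1}/k!$. When $n\ge3$, no finite dimension suffices for all continuous deviations. The proofs rest on a converse to the implication from passivity to regret: every such dynamic with constant regret has a lossless core, on which each regret is a function of the state.
\end{abstract}

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|}
\hline
\textbf{Benchmark} & \textbf{Least dimension with constant regret}\\ \hline
fixed actions & $n-1$\\ \hline
swaps, storage function with compact sublevel sets & $n^2-n-1$\\ \hline
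swaps, no storage function assumed & between $(n-1)^2$ and $n^2-n-1$\\ \hline
polynomial deviations of degree $\le k$ & between $(n-1-2k)m$ and $(n-1)m$\\ \hline
all continuous deviations & $1$ if $n=2$; infinite if $n\ge3$\\ \hline
\end{tabular}
\caption{State dimension of smooth input-affine learning dynamics over $n$ actions. Here $m=\binom{n+k-1}{k}$.}
\end{figure}

\section{Introduction}

A learning dynamic turns a stream of payoffs into a stream of mixed strategies. In continuous time, FTRL dynamics do so with regret bounded by a constant, whatever the payoffs \cite{KM17,MPP18}. Cheung and Piliouras \cite{CP21} explained this through \emph{passivity}. They viewed a learning dynamic as a state space system, and showed that FTRL dynamics and their convex combinations are \emph{lossless}: the regret against an action equals the decrease of a non-negative storage function. The approach has since been extended to higher-order dynamics, which add auxiliary state variables to FTRL \cite{APS25}.

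These guarantees compare the agent with a fixed action. Game theory often calls for more. \emph{Swap regret} allows each action to be replaced by another in hindsight, and it is the benchmark that leads to correlated equilibria \cite{BM07}. More generally, \emph{$\Phi$-regret} allows any map from a given family $\Phi$ to be applied to the agent's mixed strategy \cite{GJ03,SL07,GGM08}. The Blum--Mansour algorithm for swap regret runs one learner per action, so it has about $n^2$ state variables. Given the freedom to design storage functions and auxiliary states, one may hope for a much smaller system. This is our first question:
\begin{quote}
\emph{Can a passive learning dynamic with few state variables have constant swap regret? What is the least possible number?}
\end{quote}

Counting deviations does not answer it, since a dynamic is only asked to keep its regrets bounded, and one variable can serve many deviations. With two actions, Replicator Dynamic has a single state variable, and yet it has constant regret against all continuous deviations at once. This suggests a second question:
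\begin{quote}
\emph{How rich can the benchmark be, if a finite-dimensional dynamic is to have constant regret?}
\end{quote}

The positive results for two actions are due to Piliouras et al.~\cite{P+21}, who proved that Replicator Dynamic minimizes the strongest form of $\Phi$-regret in generic $2\times2$ games; see also \cite{PGLM26} for constant swap regret. The closest negative results that we know are those of Soleymani, Farina and Jaillet \cite{SFJ26}. They relate the deviations controlled by gradient descent, mirror descent and FTRL to exact one-forms, and obtain linear regret by driving the algorithm around a loop with nonzero circulation. We also begin with loops, but our state space is arbitrary, and the main task is to bound its dimension. Memory lower bounds for external regret \cite{SWXZ22,PR23} count bits in discrete time, and are not comparable with ours. We know of no earlier superlinear lower bound on the dimension of a continuous-time learning dynamic.

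\paragraph{Our Contributions.}
We consider all smooth dynamics of the form $\dot z=g_0(z)+\sum_j p_jg_j(z)$, $x=f(z)$, where $p$ is the payoff vector and $x$ is the mixed strategy. We call such a dynamic \emph{proper} if it is passive via a storage function with compact sublevel sets. This is the property of FTRL that \cite{CP21} use to prove Poincar\'e recurrence.

Our main result is that the least dimension of a proper dynamic with constant swap regret is exactly $n^2-n-1$ (Theorem~\ref{thm:main}). Thus, of the $n(n-1)$ pairwise regrets that Blum--Mansour records, conservation of energy saves one, and no design saves a second. Without properness, we prove the lower bound $(n-1)^2$. For a controllable proper dynamic with $g_0=0$ and constant external regret, any smaller dimension than $n^2-n-1$ leads to \emph{linear} swap regret against bounded periodic payoffs (Corollary~\ref{cor:linear}).

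For polynomial deviations of degree $k$, we determine the least dimension up to a factor $1-2k/(n-1)$, and we show that it tends to infinity with $k$ for every $n\ge3$ (Theorem~\ref{thm:poly}). So the two-action phenomenon cannot be recovered for three actions by adding finitely many state variables.

The lower bounds have three ingredients. First, fast payoffs make $g_0$ negligible, and what remains must be lossless (Theorem~\ref{thm:core}). Second, if the dimension is small, many linear combinations of the storage functions have a critical point at any given state. Such a critical point persists under all payoffs that the combination ignores, and this forces a rigid partition structure. Third, at a state that maximizes a generic swap regret, this structure leaves room for only one critical combination.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:core} constructs the lossless core, and Section~\ref{sec:crit} studies critical points. Sections~\ref{sec:swap} and~\ref{sec:poly} treat swap regret and polynomial deviations. The construction for polynomial deviations is in the appendix.

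\section{Preliminary}\label{sec:prelim}

Fix $n\ge2$. Let $\Delta\subset\rr^n$ be the probability simplex, let $u=\one/n$, and let $H=\{p\in\rr^n:\inner{p}{\one}=0\}$. We write $\one_A$ for the indicator vector of a set $A$ of actions, $x\circ y$ for the entrywise product, and $\pi_W$ for the orthogonal projection onto a subspace $W$. Norms are Euclidean unless indicated, and matrices carry the Frobenius inner product. Smooth means $C^\infty$.

\paragraph{Learning Dynamic and Its Core.}
A \emph{learning dynamic of dimension $N$} consists of an $N$-dimensional smooth manifold $Z$ without boundary (for instance $\rr^N$), a state $z^0\in Z$, smooth vector fields $g_0,\dots,g_n$, and a smooth map $f:Z\to\rr^n$ with values in $\Delta$. Given locally square integrable payoffs $p(t)\in\rr^n$, it evolves by
\begin{equation}\label{eq:dyn}
z(0)=z^0,\qquad \dot z=g_0(z)+X_{p}(z),\qquad x=f(z),\qquad\text{where } X_p:=\sum_{j=1}^np_jg_j .
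\end{equation}
Its \emph{core} is the system $\dot z=X_p(z)$, $x=f(z)$. We assume that both systems have solutions for all $t\ge0$, from every state and for every input.

The model contains FTRL dynamics with smooth conversion functions, their convex combinations, and their higher-order variants in \cite{APS25}. Time-varying rules are included by making time a state variable. An FTRL dynamic has dimension $n-1$, since it depends only on differences of cumulative payoffs.

\paragraph{Regret.}
The regret against a \emph{deviation} $\varphi:\Delta\to\Delta$ at time $T$ is
\[
\int_0^T\inner{\varphi(x(t))-x(t)}{p(t)}\,dt .
\]
As in \cite{CP21}, a dynamic has \emph{constant $\Phi$-regret} if one constant bounds this quantity from above for all $p$, all $T$ and all $\varphi\in\Phi$. Let $\Phi_k$ be the set of deviations whose coordinates are polynomials of degree at most $k$. Then $\Phi_0$-regret is the usual external regret. The members of $\Phi_1$ are the maps $x\mapsto M\T x$ with $M$ row-stochastic, so $\Phi_1$-regret is swap regret.

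Let $V_k$ be the space of polynomial maps $\Delta\to H$ of degree at most $k$. Its dimension is $(n-1)\binom{n+k-1}{k}$. If $v\in V_k$, then $u+\epsilon v\in\Phi_k$ for small $\epsilon$. Hence $V_k$ is contained in the span of $\Phi_k-\id$, and the two are equal when $k\ge1$.

\paragraph{Passivity.}
Following \cite{CP21}, the dynamic is \emph{passive with shift $y\in\Delta$} via a \emph{storage function} $L:Z\to\rr$ if all trajectories satisfy
\begin{equation}\label{eq:passive}
L(z(T))\le L(z(0))+\int_0^T\inner{x(t)-y}{p(t)}\,dt .
\end{equation}
It is \emph{lossless} if equality holds, and \emph{finitely} passive or lossless if $L$ is bounded below.

\begin{definition}
A learning dynamic is \emph{proper} if it is passive with shift $u$ via a continuous storage function whose sublevel sets are compact.
\end{definition}

Smooth FTRL dynamics, in their $n-1$ variables, are proper \cite[Appendix C]{CP21}.

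\paragraph{Step Inputs and Orbits.}
A \emph{step input} is a function $p:[0,T]\to H$ that is constant on each of finitely many intervals. For a subspace $W\subseteq H$, the \emph{orbit} $O_W(z)$ is the set of states that the core reaches from $z$ under step inputs with values in $W$. We write $O(z)$ for $O_H(z)$. Since $X_{-p}=-X_p$, the set $O_W(z)$ is the orbit of $z$ under the group $\mathcal G_W$ generated by the flows $e^{tX_p}$ with $p\in W$. We use the following form of the Orbit Theorem.

\begin{theorem}[\cite{Sus73}; see {\cite[Chapter 5]{AS04}}]\label{thm:orbit}
Each orbit $O_W(z)$ is a connected immersed submanifold of $Z$, on which the fields $X_p$, $p\in W$, restrict to smooth vector fields. Near each of its points $z'$, it has local coordinates of the form
\[
(t_1,\dots,t_d)\mapsto(\psi_1e^{t_1X_{p^1}}\psi_1^{-1})\cdots(\psi_de^{t_dX_{p^d}}\psi_d^{-1})(z'),\qquad \psi_i\in\mathcal G_W,\ p^i\in W.
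\]
\end{theorem}

Every solution of the core with a $W$-valued input stays in one such orbit. Indeed, local solutions exist inside each orbit, so by uniqueness the set of times spent in any given orbit is open.

\section{Constant Regret Forces a Lossless Core}\label{sec:core}

We first observe that the guarantees of a dynamic pass to its core.

\begin{lemma}\label{lem:fast}
If a dynamic has $\Phi_k$-regret at most $C$, then so does its core, started at $z^0$, on all step inputs. If the dynamic satisfies \eqref{eq:passive} with $L$ continuous, then so does its core on all step inputs.
\end{lemma}

\begin{proof}
Let $p$ be a step input on $[0,T]$. Feed $\lambda p(\lambda t)$ to \eqref{eq:dyn} on $[0,T/\lambda]$, and put $w(t)=z(t/\lambda)$. Then $\dot w=\lambda^{-1}g_0(w)+X_{p}(w)$. The regret against $\varphi$ equals $\int_0^T\inner{\varphi(f(w))-f(w)}{p}\,dt$, and the integral in \eqref{eq:passive} transforms in the same way. As $\lambda\to\infty$, $w$ converges uniformly on $[0,T]$ to the solution of the core, so both inequalities pass to the limit.
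\end{proof}

A \emph{loop} at $z$ is a step input that takes the core from $z$ back to $z$. The next lemma uses the classical idea of defining a storage function by a path-independent integral \cite{Wil72}.

\begin{lemma}\label{lem:loop}
Suppose that no loop at $z$ has positive regret against a member of $\Phi_k$. Then for every $v$ in the span of $\Phi_k-\id$ there is a smooth function $R_v$ on $O(z)$, depending linearly on $v$, such that $R_v(z)=0$ and
\begin{equation}\label{eq:R}
X_pR_v=\inner{v(f)}{p}\qquad\text{for all }p\in H.
\end{equation}
\end{lemma}

\begin{proof}
The \emph{reverse} of a step input $p$ on $[0,T]$ is $-p(T-t)$. It makes the core retrace its trajectory, and it negates each integral $\int\inner{v(x)}{p}\,dt$. Applying the hypothesis to a loop and to its reverse shows that this integral vanishes on every loop at $z$. If two step inputs lead from $z$ to $z'$, the first followed by the reverse of the second is a loop. So the integral depends only on $z'$; call it $R_v(z')$. For every $w\in O(z)$, $p\in H$ and $t\in\rr$,
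\[
R_v(e^{tX_p}w)-R_v(w)=\int_0^t\inner{v(f(e^{sX_p}w))}{p}\,ds .
\]
The right side is smooth in $(t,w)\in\rr\times Z$. In the coordinates of Theorem~\ref{thm:orbit}, $R_v$ is a constant plus a finite sum of such terms, so it is smooth. Differentiating at $t=0$ gives \eqref{eq:R}.
\end{proof}

\begin{definition}
An orbit $O=O(z)$ is \emph{$k$-lossless} if it carries functions $R_v$ as in Lemma~\ref{lem:loop}, and $R_{y-\id}$ is bounded above on $O$ for every $y\in\Delta$.
\end{definition}

Cheung and Piliouras proved that finite passivity implies constant regret. For the core, the converse holds, and with no dissipation.

\begin{theorem}\label{thm:core}
Suppose that the core, started at $z$, has $\Phi_k$-regret at most $C$ on all step inputs. Then $O(z)$ is $k$-lossless. For every $\varphi\in\Phi_k$, the function $C-R_{\varphi-\id}$ is non-negative on $O(z)$, and its derivative along the core is $\inner{x-\varphi(x)}{p}$ for $p\in H$. In particular, $O(z^0)$ is $k$-lossless for every dynamic with constant $\Phi_k$-regret.
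\end{theorem}

\begin{proof}
A loop with positive regret could be repeated to make the regret unbounded, so Lemma~\ref{lem:loop} applies. The value $R_{\varphi-\id}(z')$ is the regret against $\varphi$ on reaching $z'$, so it is at most $C$. The last claim follows from Lemma~\ref{lem:fast}.
\end{proof}

\section{Critical Points of Storage Functions}\label{sec:crit}

Throughout this section, $O$ is a $k$-lossless orbit. For $z\in O$, define the \emph{critical space}
\[
\calN(z):=\{v\in V_k: z\text{ is a critical point of }R_v:O\to\rr\}.
\]
It is the kernel of the linear map $v\mapsto dR_v(z)$ from $V_k$ to the cotangent space of $O$ at $z$. Therefore
\begin{equation}\label{eq:rank}
N\ \ge\ \dim O\ \ge\ \dim V_k-\dim\calN(z).
\end{equation}
Our lower bounds come from showing that $\calN(z)$ is small. Since $v$ takes values in $H$, \eqref{eq:R} gives a first constraint:
\begin{equation}\label{eq:zero}
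v(f(z))=0\qquad\text{for all }v\in\calN(z).
\end{equation}
To find more constraints, we move the state using payoffs from a subspace.

\begin{lemma}\label{lem:steer}
Let $z\in O$, let $W\subseteq H$ be a subspace, and let $y\in\Delta$. Then the closure of $f(O_W(z))$ contains a point $\bar x$ with $\pi_W\bar x=\pi_Wy$.
\end{lemma}

\begin{proof}
Run the core from $z$ with the feedback $p=\pi_W(y-x)$. This input is bounded and takes values in $W$, so the solution exists for all time and stays in $O_W(z)$. By \eqref{eq:R}, the function $R_{y-\id}$ increases at rate $|\pi_W(y-x)|^2$. It is bounded above, so this rate tends to zero along a sequence of times. Take a limit point of the corresponding strategies.
\end{proof}

\begin{lemma}\label{lem:zeros}
Let $v\in\calN(z)$, and suppose that all values of $v$ are orthogonal to a subspace $W\subseteq H$. Then for every $y\in\Delta$ there is $\bar x\in\Delta$ with $v(\bar x)=0$ and $\pi_W\bar x=\pi_Wy$.
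\end{lemma}

\begin{proof}
By \eqref{eq:R}, $X_pR_v=0$ for all $p\in W$. Thus $R_v$ is invariant under $\mathcal G_W$, which acts on $O$ by diffeomorphisms. Hence every point of $O_W(z)$ is critical for $R_v$. By \eqref{eq:zero}, $v$ vanishes on $f(O_W(z))$, and so on its closure. Now apply Lemma~\ref{lem:steer}.
\end{proof}

\section{The State Dimension of Constant Swap Regret}\label{sec:swap}

\begin{theorem}\label{thm:main}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] There is a proper learning dynamic of dimension $n^2-n-1$ that is finitely lossless with every shift $y\in\Delta$ and has swap regret at most $n\log n$.
\item[(b)] Every learning dynamic with constant swap regret has dimension at least $(n-1)^2$.
\item[(c)] Every proper learning dynamic with constant swap regret has dimension at least $n^2-n-1$.
\end{enumerate}
\end{theorem}

\subsection{The Blum--Mansour Dynamic is Finitely Lossless}

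The upper bound is the construction of Blum and Mansour \cite{BM07}, run in continuous time and restricted to an energy surface.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take variables $r_{jl}$ for $j\ne l$, and put $r_{jj}=0$. Let $M_{jl}=e^{r_{jl}}/\sum_ie^{r_{ji}}$, and let $x=f(r)$ be the stationary distribution of the positive stochastic matrix $M$. It depends smoothly on $r$. Set
\[
r(0)=0,\qquad\dot r_{jl}=x_j(p_l-p_j),\qquad E(r)=\sum_j\log\sum_le^{r_{jl}}.
\]
Then $\dot E=x\T Mp-x\T p=0$. The gradient of $E$ never vanishes, so $Z=\{E=n\log n\}$ is a closed invariant hypersurface of dimension $n^2-n-1$. The vector fields are bounded, so solutions exist for all time.

The regret against a row-stochastic matrix $M'$ is $\sum_{j,l}M'_{jl}r_{jl}\le E(r)=n\log n$. In particular, $L^y=n\log n-\sum_{j,l}y_lr_{jl}$ is non-negative on $Z$, and $\dot L^y=\inner{x-y}{p}$. Each $r_{jl}$ is at most $n\log n$ on $Z$, so an upper bound on $L^u$ bounds every $r_{jl}$ from below. Hence the dynamic is proper.
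\end{proof}

\subsection{Critical Matrices Come from Partitions}

Let $\calK=\{K\in\rr^{n\times n}:K\one=0\}$, a space of dimension $n(n-1)$. We identify $V_1$ with $\calK$ by writing $v(x)=K\T x$. On a $1$-lossless orbit, \eqref{eq:R} becomes $X_pR_K=f\T Kp$, and \eqref{eq:zero} says that $f(z)\T K=0$ for all $K\in\calN(z)$.

\begin{lemma}\label{lem:partition}
Let $z$ lie in a $1$-lossless orbit, suppose that $x=f(z)$ is fully mixed, and let $K\in\calN(z)$. Then there is a partition $\mathcal B$ of the actions such that
\[
\ker K=\operatorname{span}\{\one_B:B\in\mathcal B\},\qquad
\ker K\T=\operatorname{span}\{x\circ\one_B:B\in\mathcal B\}.
\]
\end{lemma}

\begin{proof}
Put $U=\ker K$ and $\Lambda=\ker K\T$. These spaces have the same dimension, with $\one\in U$ and $x\in\Lambda$. Apply Lemma~\ref{lem:zeros} with $W=U\cap H$. For every $y\in\Delta$ it gives $\bar x\in\Lambda\cap\Delta$ with $\pi_W\bar x=\pi_Wy$. Since $\bar x-y\perp\one$, we also have $\pi_U\bar x=\pi_Uy$.

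As $\Delta$ spans $\rr^n$, the map $\pi_U:\Lambda\to U$ is onto, and hence bijective. Let $M$ be the projection onto $\Lambda$ along $U^\perp$. Then $My=\bar x\in\Delta$ for every $y\in\Delta$, so $M$ is column-stochastic. It fixes the positive vector $x$, so its Markov chain has no transient states. Thus $M$ is block diagonal with irreducible blocks. Let $\mathcal B$ be the partition into these blocks.

By the Perron--Frobenius theorem, the fixed space of $M$ is spanned by the vectors $x\circ\one_B$, and that of $M\T$ by the vectors $\one_B$. These fixed spaces are $\Lambda$ and $(\ker M)^\perp=U$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Theorem~\ref{thm:core}, $O(z^0)$ is $1$-lossless. By Lemma~\ref{lem:steer} with $W=H$ and $y=u$, it contains a state $z$ at which $x=f(z)$ is fully mixed. Fix a vector $p$ with distinct coordinates. If $K\in\calN(z)$ and $Kp=0$, then all blocks in Lemma~\ref{lem:partition} are singletons, so $K=0$. Hence $K\mapsto Kp$ embeds $\calN(z)$ in $x^\perp$, and $\dim\calN(z)\le n-1$. By \eqref{eq:rank}, $N\ge n(n-1)-(n-1)$.
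\end{proof}

\subsection{The Exact Bound}

We now look for a state whose critical space is a line. At a state $z$ of a $1$-lossless orbit, define the linear map $P:H\to H$ by $Pp=(X_pf)(z)$. It describes how the strategy responds to payoffs. For $K\in\calK$, define a bilinear form on $H$ by
\[
b_K(p',p):=(X_{p'}X_pR_K)(z)=(Pp')\T Kp .
\]
If $K\in\calN(z)$, then $b_K$ is symmetric, because the bracket $[X_{p'},X_p]$ is tangent to the orbit and $dR_K(z)=0$.

Call $K\in\calK$ a \emph{generator} if its off-diagonal entries are positive. A generator has a unique stationary distribution $x$, defined by $x\T K=0$, and $x$ is fully mixed. Call the generator \emph{generic} if
\begin{equation}\label{eq:generic}
(x\circ\one_B)\T K\one_A\ne0\qquad\text{for all nonempty proper sets of actions }A,B .
\end{equation}
Almost every generator is generic. To see this, put $F=\operatorname{diag}(x)K$. The map $K\mapsto(x,F)$ is a diffeomorphism onto the set of pairs in which $x$ is fully mixed and $F$ has positive off-diagonal entries and zero row and column sums. The left side of \eqref{eq:generic} is $\one_B\T F\one_A$. This linear functional is nonzero on the space of matrices with zero row and column sums: it equals $1$ at $(e_b-e_{b'})(e_a-e_{a'})\T$ whenever $a\in A$, $a'\notin A$, $b\in B$, $b'\notin B$.

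\begin{proposition}\label{prop:line}
Let $z$ lie in a $1$-lossless orbit. Suppose that $\calN(z)$ contains a generic generator $K_0$ for which $b_{K_0}$ is negative definite. Then $\calN(z)=\rr K_0$.
\end{proposition}

\begin{proof}
By \eqref{eq:zero}, $x=f(z)$ is the stationary distribution of $K_0$, so it is fully mixed. As $b_{K_0}$ is definite, $P$ is invertible, and so $\rr^n=PH\oplus\rr x$. Every $K\in\calN(z)$ satisfies $x\T K=0$. It follows that
\begin{equation}\label{eq:radical}
Kp=0\iff b_K(\cdot,p)=0\qquad\text{for }K\in\calN(z),\ p\in H.
\end{equation}

Let $K_1\in\calN(z)$. For $\lambda\in\rr$, put $J_\lambda=K_1-\lambda K_0\in\calN(z)$ and $U_\lambda=H\cap\ker J_\lambda$. By \eqref{eq:radical}, $U_\lambda$ is the null space of $b_{K_1}-\lambda b_{K_0}$. The two forms are symmetric and one is definite, so they are simultaneously diagonalizable. Hence $H$ is the direct sum of the nonzero spaces $U_\lambda$, and these spaces are pairwise orthogonal for $b_{K_0}$.

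Suppose that $U_\lambda$ and $U_\mu$ are both nonzero, with $\lambda\ne\mu$. The partitions that Lemma~\ref{lem:partition} gives for $J_\lambda$ and $J_\mu$ then have at least two blocks each. Choose a block $B$ of the first and a block $A$ of the second, and write
\[
\one_A=p+\alpha\one,\qquad x\circ\one_B=Pp'+\beta x,\qquad p,p'\in H.
\]
Since $J_\mu\one_A=0$, we have $p\in U_\mu$. Since $(x\circ\one_B)\T J_\lambda=0$, we have $b_{J_\lambda}(p',\cdot)=0$. By symmetry and \eqref{eq:radical}, $p'\in U_\lambda$. Therefore
\[
(x\circ\one_B)\T K_0\one_A=b_{K_0}(p',p)=0,
\]
contrary to \eqref{eq:generic}. So $U_\lambda=H$ for some $\lambda$. As $J_\lambda\one=0$ too, we conclude that $K_1=\lambda K_0$.
\end{proof}

It remains to produce such a state. This is the only use of properness.

\begin{proposition}\label{prop:contact}
Every proper dynamic with constant swap regret has a state $z^*$ that satisfies the hypotheses of Proposition~\ref{prop:line}.
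\end{proposition}

\begin{proof}
Let $C$ bound the swap regret, and let $O=O(z^0)$, which is $1$-lossless. Define $Q:O\to\calK$ by $\inner{K}{Q(z)}=R_K(z)$. Then $Q(z^0)=0$, and $\dot Q=xp\T$ along step inputs. The matrix $K_u=\one u\T-I$ is a generator, and $\inner{K_u}{Y}=-\tr Y$ for all $Y\in\calK$. By Lemma~\ref{lem:fast}, the storage function $L$ that witnesses properness satisfies
\begin{equation}\label{eq:LQ}
L(z)\le L(z^0)+\tr Q(z)\qquad\text{for all }z\in O .
\end{equation}

\emph{Step 1: choosing $K_0$.}
Let $S$ be the closure of $\{Q(z):z\in O,\ \tr Q(z)\le1\}$. It contains $0$. The number $Q_{jl}-Q_{jj}$ is the regret against replacing action $j$ by action $l$, so it is at most $C$. These numbers sum to $-n\tr Q$, and they determine $Q$ because its rows sum to zero. Hence $S$ is compact.

Let $h(K)=\max_{Y\in S}\inner{K}{Y}$. By Alexandrov's theorem \cite[Chapter 6]{EG92}, a finite convex function has a second-order Taylor expansion at almost every point. So we can choose a generic generator $K_0$ at which $h$ has such an expansion, and so close to $K_u$ that $|\inner{K_0-K_u}{Y}|\le\frac12$ on $S$. Let $Y_0\in S$ attain $h(K_0)$; then $Y_0=\nabla h(K_0)$. Since $\inner{K_0}{Y_0}\ge0$, we have $\tr Y_0\le\frac12$.

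There is $c>0$ such that, for all small $D\in\calK$ and all $Y\in S$,
\[
\inner{K_0+D}{Y}\le h(K_0+D)\le\inner{K_0+D}{Y_0}+c|D|^2 .
\]
Take $D=\epsilon(Y-Y_0)$. As $S$ is bounded, a single sufficiently small $\epsilon>0$ gives
\begin{equation}\label{eq:quad}
\inner{K_0}{Y-Y_0}\le-\tfrac{\epsilon}{2}|Y-Y_0|^2\qquad\text{for all }Y\in S .
\end{equation}

\emph{Step 2: choosing $z^*$.}
Take $z_i\in O$ with $\tr Q(z_i)\le1$ and $Q(z_i)\to Y_0$. By \eqref{eq:LQ} and properness, we may assume that $z_i\to z^*$ in $Z$. The limit need not lie in $O$.

Fix a step input, and let $I(z)=\int xp\T dt$ be computed along the core started at $z$. This is a continuous function of $z\in Z$. Hence $Y_0+I(z^*)$ is the limit of the points $Q(z_i)+I(z_i)\in Q(O)$. This has two consequences. First, the swap regret of the core started at $z^*$ is bounded independently of the step input. By Theorem~\ref{thm:core}, $O^*=O(z^*)$ is $1$-lossless; let $Q^*$ be its matrix function, with $Q^*(z^*)=0$. Second, $Y_0+Q^*(z)\in S$ whenever $z\in O^*$ and $\tr Q^*(z)<\frac12$. By \eqref{eq:quad},
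\[
\inner{K_0}{Q^*(z)}\le-\tfrac\epsilon2|Q^*(z)|^2\qquad\text{for all }z\text{ near }z^*\text{ in }O^*.
\]
So $z^*$ is a local maximum of $R_{K_0}$ on $O^*$, and $K_0\in\calN(z^*)$. Put $x=f(z^*)$. At $z=e^{tX_p}z^*$, the left side is $\frac{t^2}{2}b_{K_0}(p,p)+O(t^3)$, while $Q^*(z)=t\,xp\T+O(t^2)$. Hence $b_{K_0}(p,p)\le-\epsilon|x|^2|p|^2$ for all $p\in H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By Propositions~\ref{prop:line} and~\ref{prop:contact}, $\dim\calN(z^*)=1$. Applying \eqref{eq:rank} to the orbit of $z^*$ gives $N\ge n(n-1)-1$.
\end{proof}

Large payoffs were needed only to remove $g_0$. When there is no such term, as for FTRL dynamics and their convex combinations, the failure can be seen with bounded payoffs.

\begin{corollary}\label{cor:linear}
Consider a proper dynamic with constant external regret, such that $g_0=0$ and $O(z^0)=Z$. If its dimension is less than $n^2-n-1$, then some bounded periodic payoff stream gives it swap regret $\Omega(T)$.
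\end{corollary}

\begin{proof}
It suffices to find a loop at $z^0$ with positive regret against a member of $\Phi_1$, and to repeat it. Suppose there is none. By Lemma~\ref{lem:loop} and the external regret bound, $O(z^0)$ is $1$-lossless. A connected immersed submanifold that fills $Z$ has full dimension, so $Q$ is smooth on $Z$. The proof of Proposition~\ref{prop:contact} used the swap regret bound for only two further purposes: to show that $S$ is bounded, and that $O^*$ is $1$-lossless. Now the first follows from \eqref{eq:LQ} and properness, and the second from $O^*=Z$. So $N\ge n^2-n-1$, a contradiction.
\end{proof}

\section{Polynomial Deviations}\label{sec:poly}

Let $N_k(n)$ be the least dimension of a learning dynamic, proper or not, with constant $\Phi_k$-regret.

\begin{theorem}\label{thm:poly}
For all $n\ge2$ and $k\ge0$, with $m=\binom{n+k-1}{k}$,
\[
\max\{(n-1-2k)\,m,\ (n-2)(k+1)\}\ \le\ N_k(n)\ \le\ (n-1)\,m .
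\]
In particular, $N_0(n)=n-1$, and $N_k(n)=(1+o(1))\,n^{k+1}/k!$ for fixed $k$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The upper bound is proved in the appendix. For the lower bounds, $O(z^0)$ is $k$-lossless by Theorem~\ref{thm:core}. By \eqref{eq:rank}, it suffices to find large subspaces of $V_k$ that meet $\calN(z^0)$ only in $0$.

For the first bound we use the neighborliness of the moment curve \cite{Gal63}. Let $W\subseteq H$ be spanned by the projections onto $H$ of the vectors $(1^a,2^a,\dots,n^a)$ for $1\le a\le2k$. The members of $V_k$ with values orthogonal to $W$ form a space of dimension at least $(n-1-2k)m$. Suppose that such a map $v$ lies in $\calN(z^0)$. If $k=0$, then $v=0$ by \eqref{eq:zero}. Otherwise, let $y\in\Delta$ have support $A$ with $|A|\le k$. Lemma~\ref{lem:zeros} gives a zero $\bar x\in\Delta$ of $v$ such that $\sum_j\bar x_jq(j)=\sum_jy_jq(j)$ for every polynomial $q$ of degree at most $2k$. Taking $q(t)=\prod_{l\in A}(t-l)^2$ shows that $\bar x$ is supported on $A$. Lagrange interpolation on $A$ then gives $\bar x=y$. So $v$ vanishes on every face of $\Delta$ with at most $k$ vertices. Write the coordinates of $v$ as homogeneous polynomials of degree $k$. Each monomial involves at most $k$ variables, so every coefficient vanishes.

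For the second bound, fix a nonzero $w\in H$ and let $W=\rr w$. Consider the maps $v(x)=q(\inner{w}{x})$, where $q:\rr\to H\cap w^\perp$ is a polynomial of degree at most $k$. They form a space of dimension $(n-2)(k+1)$. If such a map lies in $\calN(z^0)$, then by Lemma~\ref{lem:zeros}, $q$ vanishes on the nondegenerate interval $\{\inner wy:y\in\Delta\}$. Hence $q=0$.
\end{proof}

\begin{corollary}
A finite-dimensional learning dynamic with constant regret against all continuous deviations exists if and only if $n=2$.
\end{corollary}

\begin{proof}
For $n\ge3$, let $k\to\infty$ in Theorem~\ref{thm:poly}. For $n=2$, take Replicator Dynamic: $s(0)=0$, $\dot s=p_1-p_2$ and $x_1=1/(1+e^{-s})$. Its regret against $\varphi$ is $\int_0^{s(T)}(\varphi_1(x)-x_1)\,ds$. Since $0\le\varphi_1\le1$, this is at most $\int_0^\infty(1+e^{s})^{-1}ds=\log2$ for either sign of $s(T)$.
\end{proof}

\section{Conclusion}

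Losslessness was introduced to online optimization as a way of proving regret bounds. For smooth input-affine dynamics it is also a necessary property of the core, and so it yields lower bounds. Fixed actions cost $n-1$ state variables, swaps cost exactly $n^2-n-1$ among proper dynamics, and each further degree of deviation costs another factor of order $n$.

Two questions remain. Without properness, our bounds for swap regret differ by $n-2$, and we do not know whether a non-proper dynamic can save further variables. Also, our proofs rely on the reversibility of the core. They do not cover discrete time, projections onto a boundary, or updates that are nonlinear in the payoffs. It would be interesting to know how much dimension such irreversible mechanisms can save.

\appendix

\section{The Upper Bound for Polynomial Deviations}

The usual way to control $\Phi$-regret is to play a fixed point of a deviation chosen from the current regrets \cite{GJ03,SL07,GGM08}, in the spirit of Blackwell approachability \cite{Bla56}. For nonlinear deviations, these fixed points need not admit a continuous selection, so this rule need not define a smooth dynamic. We instead prescribe the strategy only on disjoint thin plates in the state space, arranged so that no input of finite length gets past all of them. The idea is borrowed from the labyrinths used to construct complete minimal surfaces and complex hypersurfaces \cite{JX80,Glo15}.

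\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:poly}]
For $k=0$, use Replicator Dynamic. Let $k\ge1$, and identify $V_k$ with Euclidean space $\rr^D$, where $D=(n-1)m$. Choose $c$ such that $|v(x)|\le c|v|$ for all $v\in V_k$ and $x\in\Delta$. The state is $r\in V_k$, with
\[
r(0)=0,\qquad\inner{\dot r}{v}=\inner{v(x)}{p}\quad\text{for all }v\in V_k,\qquad x=f(r),
\]
where $f$ is defined below. Thus $|\dot r|\le c|p|$, and the regret against $\varphi\in\Phi_k$ is $\inner{r}{\varphi-\id}$.

\emph{The state space.}
Let $\calC$ be the closure of the convex cone $\{t(\varphi-\id):t\ge0,\ \varphi\in\Phi_k\}$. By Brouwer's theorem and compactness of $\Delta$, every member of $\calC$ has a zero in $\Delta$. Let $\Pi$ be the nearest-point projection onto $\calC$, and let $E(r)=\frac12|\Pi r|^2$. The map $\Pi$ is $1$-Lipschitz, $\nabla E=\Pi$, and $\inner rv\le\inner{\Pi r}{v}$ for all $v\in\calC$. Take $Z=\{E<1\}$. On $Z$, the regret against $\varphi$ is at most $\sqrt2\,|\varphi-\id|$, which is bounded over $\Phi_k$. It remains to choose a smooth $f$ for which solutions never leave $Z$.

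\emph{The plates.}
Let $\rho_i=a/i$, where $a>0$ is chosen so that $4^D\sum_{i\ge1}\rho_i^2=1$. Divide $[0,1)$ into consecutive \emph{stages}, the $i$-th of length $4^D\rho_i^2$. Divide stage $i$ into $4^D$ intervals of length $\rho_i^2$, labelled by $(\mathbb Z/4\mathbb Z)^D$. For $\gamma\in\mathbb Z^D$, let $I_{i,\gamma}$ be the closed middle half of the interval labelled $\gamma\bmod4$, and define the plate
\[
\Gamma_{i,\gamma}=\{r:\ \|r-\rho_i\gamma\|_\infty\le\tfrac32\rho_i,\ \ E(r)\in I_{i,\gamma}\}.
\]
Two distinct plates use either disjoint intervals or disjoint cubes. So the plates are disjoint compact sets, and they form a locally finite family in $Z$. Since $\Delta$ is convex, a partition of unity gives a smooth $f:Z\to\Delta$ that is constant on each $\Gamma_{i,\gamma}$, with value a zero of $\Pi(\rho_i\gamma)$. On this plate,
\begin{equation}\label{eq:plate}
|\dot E|=\big|\inner{(\Pi r-\Pi(\rho_i\gamma))(x)}{p}\big|\le\tfrac32c\sqrt D\,\rho_i\,|p| .
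\end{equation}

\emph{Solutions stay in $Z$.}
Suppose that a solution starting anywhere in $Z$ cannot be continued to a finite time $T$. As $\int_0^T|p|\,dt<\infty$, the state converges to a point outside $Z$, so $E\to1$. For large $i$, let $t_i$ be the first time at which $E$ reaches the start of stage $i$. Choose $\gamma$ with $\|r(t_i)-\rho_i\gamma\|_\infty\le\rho_i/2$.

If $r$ leaves the cube of $\Gamma_{i,\gamma}$ during $[t_i,t_{i+1}]$, then $\int_{t_i}^{t_{i+1}}|p|\,dt\ge\rho_i/c$. Otherwise, $E$ crosses the interval $I_{i,\gamma}$, of length $\rho_i^2/2$, while $r$ lies in the plate. Then \eqref{eq:plate} gives $\int_{t_i}^{t_{i+1}}|p|\,dt\ge\rho_i/(3c\sqrt D)$. Since $\sum_i\rho_i=\infty$, this contradicts $\int_0^T|p|\,dt<\infty$.
\end{proof}

\end{document}
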